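\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}_{\Omega}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}

\title{Robust Sensor Network Localization\\ via Partial Matrix Completion without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a low-rank matrix, such as the squared distance matrix of a sensor network, from a few noisy entries, some of which are arbitrarily wrong. We show that no incoherence or conditioning assumption is needed to recover $99\%$ of the rows and columns efficiently. For every real $n\times n$ matrix of rank $r$, our algorithm works from $O(nr\log 2r)$ random entries, or from the entries on any expander with spectral ratio at most $c/r$. It tolerates the adversarial corruption of a $c/r$ fraction of them. On the recovered part, its root-mean-square error is at most a constant times the given noise level. For $m$ entries it takes $O(mr+nr^2)$ arithmetic operations, up to logarithmic factors. One sample serves all matrices, and under this requirement the sample size, the spectral ratio and the corruption rate all have the optimal order in $r$. As an application, we obtain a two-stage algorithm, of nearly linear cost for fixed $d$, that localizes \emph{every} sensor of a network in general position in $\R^d$. Here the measurement graph is a regular expander with spectral ratio at most $c/d^8$, and the distances at each sensor are exact except for an arbitrary $c/d^8$ fraction.
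\end{abstract}

\section{Introduction}
\subsection{Robust Localization Problem}
In sensor network localization, one wishes to find points $p_1,\dots,p_n\in\R^d$ from measurements of $|p_i-p_j|^2$ along the edges of a graph. Ni, Yue, Cheung and So~\cite{NYCS} observed that phase retrieval with the measurement vectors $e_j$ and $e_j-e_k$ is the case $d=2$. They solved it in linear time by placing three anchors and then laterating the other points. Their method is fragile: one wrong measurement between anchors affects every point, and nearly collinear anchors amplify noise without bound. They asked for a robust version that remains efficient.

We treat this question in a more general form. The matrix $(|p_i-p_j|^2)$ has rank at most $d+2$, so we consider an arbitrary matrix $M\in\R^{n\times n}$ of low rank. We are given numbers $b_{ij}$ for $(i,j)$ in a \emph{pattern} $\Omega\subseteq[n]^2$ of size $m$, and we assume only the following.

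\begin{ass}\label{ass:data}
The rank of $M$ is at most $r$. There is an unknown set $\Omega_0\subseteq\Omega$ of at most $\varepsilon m$ outliers such that
\[
\frac1m\sum_{(i,j)\in\Omega\setminus\Omega_0}(b_{ij}-M_{ij})^2\le\eta^2 .
\]
The bounds $r\geq1$ and $\eta>0$ are known.
\end{ass}

The matrix, the noise and the outliers may all be chosen after $\Omega$ is seen. One cannot hope to recover all of $M$, since the outliers can cover whole rows and a matrix with one nonzero entry is usually invisible. The natural goal is to recover a submatrix that contains most rows and most columns. The error should depend on $\eta$ and not on the size of $M$. This last requirement is the difficult one, because the rows, the columns and the singular values of $M$ may be spread over many scales.

\subsection{Related Work}
Most of the theory of matrix completion, starting with Cand\`es and Recht~\cite{CR}, assumes that $M$ is \emph{incoherent}, meaning that its singular vectors are evenly spread over the coordinates. This includes the recent results on optimal sample size~\cite{Hariri,Yan}. It also includes the results that allow outliers, such as robust principal component analysis~\cite{CLMW} and the nearly linear time algorithm of Cherapanamjeri, Gupta and Jain~\cite{CGJ}. The latter tolerates a fraction of order $1/(\mu r)$ of outliers in each row and column, where the coherence $\mu$ can be as large as $n/r$. Chen et al.~\cite{CBSW} avoid incoherence by adapting the sampling distribution to $M$.

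The closest work to ours is that of Kelner, Li, Liu, Sidford and Tian~\cite{KLLST}, from which we take the goal of partial completion. They complete $99\%$ of the rows and columns of an arbitrary rank-$r$ matrix from $nr$ entries in time $nr^2$, both up to factors that grow subpolynomially with $n$. Their sample is random and independent of $M$. Their error bound depends on the Frobenius norm of the noise, so it does not cover outliers.

For patterns that serve all matrices at once, Heiman, Schechtman and Shraibman~\cite{HSS} use expanders and obtain an error proportional to the max-norm of $M$. Foygel and Srebro~\cite{FS} give bounds of a similar kind for random samples. Bhojanapalli and Jain~\cite{BJ} obtain exact recovery on expanders under a strong incoherence condition.

On the localization side, semidefinite programming recovers uniquely localizable networks from exact distances~\cite{SY}, and expanders are rigid at generic configurations~\cite{KLM}. The reconstruction of arbitrary point sets from exact random distances is studied in~\cite{GIMPS,MNPS} for $d=1$. For general $d$, Barnes et al.~\cite{BPPRS} reconstruct almost all points when the edge probability exceeds $n^{-2/(d+4)}$. These results do not address corrupted data.

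\subsection{Our Approach and Main Contributions}
Rescaling rows and columns changes neither the rank of a matrix nor the set of wrong entries, but it does change the coherence. We therefore search for a scaling and a completion together. We minimize a potential consisting of a robust loss, a log-determinant and a logarithmic barrier on the scales. The potential is not convex. We show, however, that a state which none of five simple moves can improve is correct on most rows and columns.

This gives three results. First, for any $\gamma\in(0,1)$ we recover all but $\gamma n$ rows and columns of every matrix satisfying Assumption~\ref{ass:data} with $\varepsilon\le c\gamma^7/r$ (Theorem~\ref{thm:main}). The pattern may be any expander with spectral ratio at most $c\gamma^7/r$, or a random set of $C\gamma^{-9}nr\log 2r$ entries. To our knowledge, this is the first efficient algorithm for general rank that tolerates outliers in so sparse a sample without an assumption on the matrix. Even without outliers, it removes the factors growing with $n$ from the sample bound of~\cite{KLLST}.

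Second, we show that for fixed $\gamma<1/4$ and guarantees that hold for all matrices at once, the dependence on $r$ is optimal. This applies to the outlier fraction, the spectral ratio, the random sample size and the entrywise error (Proposition~\ref{prop:lower}).

Third, we give a two-stage localization algorithm that withstands outliers (Theorem~\ref{thm:snl}). It finds all sensors, to any prescribed accuracy, when they are in general position and the uncorrupted distances are exact. The graph is a regular expander, and both its spectral ratio and the fraction of outliers at each sensor are at most $c/d^8$.

Several ingredients have precedents. Diagonal scaling is used to remove coherence in~\cite{Forster,HM,CLMMPS}, and to study matrices with prescribed zeros in~\cite{KW}. The log-determinant is a familiar surrogate for rank~\cite{FHB}, and our refitting move is a clipped form of singular value projection~\cite{JMD}. Our analysis of random patterns adapts the entropic descent of Burstein, Iosevich and Krause~\cite{BIK1,BIK2} and the level sets of Haviv and Regev~\cite{HR}. The second stage of localization is modelled on the decoding of expander codes~\cite{SS}. The new elements are the potential and the analysis of its stationary states.

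\subsection{Organization}
Section~\ref{sec:samplers} isolates the property of $\Omega$ that we need and verifies it for expanders and random patterns. Section~\ref{sec:completion} presents and analyzes the completion algorithm. Section~\ref{sec:snl} treats localization, Section~\ref{sec:pr} returns to phase retrieval, and Section~\ref{sec:conclusion} concludes.

We write $|\cdot|$ for the Euclidean norm of a vector and $\avg_i$ for $n^{-1}\sum_{i=1}^n$. Norms of $n\times n$ matrices are normalized. Thus $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values of $A/n$, and
\[
\|A\|=s_1(A),\qquad \|A\|_*=\sum_l s_l(A),\qquad \langle A,B\rangle=\frac1{n^2}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|_F^2=\langle A,A\rangle .
\]
The usual operator norm is $\|\cdot\|_{\rm op}$. For a function $f$ on $\Omega$, $\E f$ is its average, and $\widehat f$ is the matrix equal to $n^2f/m$ on $\Omega$ and to zero elsewhere. Products under $\E$, and products with an indicator $\one$, are entrywise; hence $\langle\widehat f,A\rangle=\E[fA]$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. Running times count real arithmetic operations, with elementary functions and factorizations of small matrices treated as exact.

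\section{Sampling Patterns}\label{sec:samplers}
\subsection{Flat Matrices and Samplers}
A matrix $F$ is \emph{$K$-flat} if $F_{ij}=a_i\cdot a'_j$ for vectors with $|a_i|^2,|a'_j|^2\le K$; equivalently, its max-norm is at most $K$. Its entries are then at most $K$ in absolute value. The sum of a $K$-flat and a $K'$-flat matrix is $(K+K')$-flat. Flatness is preserved when rows or columns are multiplied by numbers in $[0,1]$.

\begin{defi}[Sampler]
A pattern $\Omega$ is a $(\xi,\alpha)$-sampler if, for all $S,T\subseteq[n]$ and every $1$-flat matrix $F$ that vanishes outside $S\times T$,
\[
\bigl|\E F^2-\|F\|_F^2\bigr|\le\xi\|F\|_F^2+\alpha\,\frac{|S|+|T|}{n}.
\]
\end{defi}

We identify a graph on $[n]$ with its set of ordered adjacent pairs. A pattern is a \emph{$\lambda$-expander} if, for all $x,y\in\R^n$,
\begin{equation}\label{eq:mixing}
\bigl|\E[x_iy_j]-(\avg_ix_i)(\avg_jy_j)\bigr|\le\lambda\,(\avg_ix_i^2)^{1/2}(\avg_jy_j^2)^{1/2}.
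\end{equation}
For a $\Delta$-regular graph, this says that all nontrivial eigenvalues are at most $\lambda\Delta$ in absolute value. Ramanujan graphs~\cite{LPS} achieve this with $\Delta=O(\lambda^{-2})$. A \emph{random pattern of degree $\Delta$} is either a set that contains each entry independently with probability $\Delta/n$, or the random graph $G(n,\Delta/n)$.

\subsection{Expanders and Random Patterns}
\begin{thm}[Existence of Samplers]\label{thm:samplers}
\textup{(i)} Every $\lambda$-expander is a $(0,\lambda)$-sampler.

\textup{(ii)} Let $0<\alpha\le\xi\le1/2$ and $C\xi^{-3}\alpha^{-1}\log(1/\alpha)\le\Delta\le n$. Then a random pattern of degree $\Delta$ is a $(\xi,\alpha)$-sampler with probability $1-O(n^{-1/4})$.
\end{thm}

Part (ii) rests on the following lemma.

\begin{lem}[Random Signs]\label{lem:signs}
Let $U\subseteq S\times T$ and $q=|S|+|T|$, and let $(\zeta_e)_{e\in U}$ be independent uniform signs. Let $\xi,\theta\in(0,1/2]$ and $t\ge1$. With probability at least $1-e^{-t}$, every $1$-flat $F$ satisfies
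\[
\Bigl|\sum_{e\in U}\zeta_eF_e^2\Bigr|\lesssim\xi\sum_{e\in U}F_e^2+\xi^{-3}\bigl(q\log(1/\theta)+\theta|U|+t\bigr).
\]
\end{lem}

\begin{proof}
Put $f=F/2$. Grothendieck's inequality, whose constant is less than $2$, says that $f$ restricted to $S\times T$ is a convex combination of the matrices $H=xy^T$ with $x\in\{\pm1\}^S$ and $y\in\{\pm1\}^T$; see~\cite{LMSS}. Let $\pi^*$ be the corresponding distribution on the $2^q$ pairs $(x,y)$.

Let $z_k=(1+\xi)^{-k}$. Start with the uniform distribution $\pi$, and write $\pi(H_e)$ for the mean of $H_e$ under $\pi$. In stage $k=0,1,\dots$, as long as some $e\in U$ has $|f_e-\pi(H_e)|>\xi z_k$, multiply $\pi$ by $\exp(\pm\xi z_kH_e)$ and normalize. The sign is that of $f_e-\pi(H_e)$. By Hoeffding's lemma, each such step lowers the relative entropy of $\pi^*$ with respect to $\pi$ by at least $\xi^2z_k^2/2$. This entropy starts at no more than $q\log2$. Hence the numbers $N_k$ of steps in the stages satisfy
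\begin{equation}\label{eq:budget}
\sum_kz_k^2N_k\le2\xi^{-2}q .
\end{equation}
Let $A_k=\{e\in U:|\pi(H_e)|\ge z_k\}$ at the end of stage $k$. Then $e\in A_k$ if $|f_e|\ge(1+\xi)z_k$, and only if $|f_e|\ge(1-\xi)z_k$. Therefore
\begin{equation}\label{eq:levels}
(1+\xi)^{-4}f_e^2\le\sum_k(z_k^2-z_{k+1}^2)\one_{A_k}(e)\le(1-\xi)^{-2}f_e^2 .
\end{equation}

The set $A_k$ is determined by a record of how often each of the $2|U|$ signed entries was used in each stage $j\le k$. Give a count $a$ the weight $(1-\theta)\theta^a$, and give a record the product of the weights of its counts. For fixed $k$ these weights sum to one. The weight of a record is at least $\exp(-\sum_{j\le k}L_j)$, where $L_j=N_j\log(1/\theta)+4\theta|U|$.

For a fixed set $A$, the probability that $|\sum_{e\in A}\zeta_e|>\xi|A|/2+x/\xi$ is at most $2e^{-x}$. A union bound over all $k$ and all records shows that, with probability at least $1-e^{-t}$,
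\[
\Bigl|\sum_{e\in A_k}\zeta_e\Bigr|\le\frac\xi2|A_k|+\frac1\xi\Bigl(\sum_{j\le k}L_j+k+t+2\Bigr)\qquad\text{for all $F$ and $k$.}
\]
Multiply by $z_k^2-z_{k+1}^2$ and sum over $k$. By~\eqref{eq:levels},
\[
\Bigl|\sum_e\zeta_ef_e^2\Bigr|\lesssim\xi\sum_ef_e^2+\frac1\xi\Bigl(\sum_jz_j^2(L_j+1)+t\Bigr).
\]
The lemma follows from~\eqref{eq:budget} and $\sum_jz_j^2\lesssim1/\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samplers}]
(i) We may take $a_i=0$ for $i\notin S$ and $a'_j=0$ for $j\notin T$. Apply~\eqref{eq:mixing} to each coordinate of $F_{ij}^2=(a_i\otimes a_i)\cdot(a'_j\otimes a'_j)$. By Cauchy--Schwarz, the total error is at most $\lambda\sqrt{|S||T|}/n$.

(ii) Let $\xi_0$ be a small constant multiple of $\xi$. Fix $\mathcal G\subseteq[n]^2$, and suppose that $\Omega$ contains each element of $\mathcal G$ independently with probability $\Delta/n$. We claim that, with probability $1-O(n^{-1/4})$, for all $S,T$ and every $1$-flat $F$ supported on $S\times T$,
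\begin{equation}\label{eq:raw}
\Bigl|\sum_{e\in\Omega}F_e^2-\mu_F\Bigr|\lesssim\xi_0\mu_F+\xi_0^{-3}q\log\Delta,\qquad\text{where }\mu_F=\frac\Delta n\sum_{e\in\mathcal G}F_e^2,\quad q=|S|+|T|.
\end{equation}

First let $q\le n/\Delta^3$. Then $\mu_F\le q$. The probability that some such rectangle contains $3q$ elements of $\Omega$ is at most
\[
\sum_{1\le q\le n/\Delta^3}\Bigl(\frac{2en}q\Bigr)^q\Bigl(\frac{\Delta q}{4n}\Bigr)^{3q}\le\sum_{1\le q\le n}\Bigl(\frac q{10n}\Bigr)^q=O(1/n).
\]
Outside this event, \eqref{eq:raw} holds for all these rectangles.

Now fix a rectangle with $q>n/\Delta^3$, and put $t=8q\log\Delta$. Let $\Omega'$ be an independent copy of $\Omega$, and let $U$ be the part of their symmetric difference that lies in $S\times T$. By a Chernoff bound, $|U|\le4\Delta q+t$ with probability at least $1-e^{-t}$. Given $U$, its elements are assigned to $\Omega$ or $\Omega'$ by independent fair coins. Write $a=\sum_\Omega F_e^2$ and $a'=\sum_{\Omega'}F_e^2$. Lemma~\ref{lem:signs} with $\theta=1/\Delta$ shows that, with probability at least $1-2e^{-t}$,
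\[
|a-a'|\lesssim\xi_0(a+a')+\xi_0^{-3}q\log\Delta\qquad\text{for all }F.
\]
For any $F$ chosen as a function of $\Omega$, Chebyshev's inequality gives $|a'-\mu_F|\le2\sqrt{\mu_F}\le\xi_0\mu_F+1/\xi_0$ with conditional probability at least $3/4$. Since $\xi_0$ is small, these two inequalities imply~\eqref{eq:raw}. Thus~\eqref{eq:raw} fails on this rectangle with probability at most $3e^{-t}$. There are at most $(2e\Delta^3)^q\le\Delta^{7q}$ rectangles for each $q$. Finally, $\sum_{q>n/\Delta^3}\Delta^{-q}=O(n^{-1/4})$, as one sees by considering $\Delta\ge n^{1/4}$ and $\Delta<n^{1/4}$ separately. This proves the claim.

For independent entries, take $\mathcal G=[n]^2$. For the random graph, apply the claim above and below the diagonal, and note that the diagonal contributes at most $q$ to $\mu_F$. In both cases, dividing by $n\Delta$ and using the lower bound on $\Delta$ gives
\[
\Bigl|\frac m{n\Delta}\E F^2-\|F\|_F^2\Bigr|\le\frac\xi{10}\|F\|_F^2+\frac\alpha{10}\cdot\frac qn .
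\]
Taking $F$ to be the all-ones matrix yields $|m/(n\Delta)-1|\le0.3\,\xi$, and the result follows.
\end{proof}

\section{A Rescaling Approach to Robust Completion}\label{sec:completion}
\subsection{The Algorithm}
Fix $\gamma\in(0,1)$ and a small absolute constant $c_0\le1/2$, and set
\[
\delta=c_0\sqrt\gamma,\qquad K=\delta^{-6}\sqrt r,\qquad\tau=\delta/\sqrt r,\qquad\beta=\delta^3/r .
\]
We choose units so that $\eta=\delta$. We use the Cauchy loss $\rho$ and its derivative with respect to $\log|x|$:
\[
\rho(x)=\frac{K^2}2\log\Bigl(1+\frac{x^2}{K^2}\Bigr),\qquad\psi(x)=x\rho'(x)=\frac{x^2}{1+x^2/K^2}.
\]
Both increase with $|x|$. They satisfy $|\rho'|\le K/2$ and
\begin{equation}\label{eq:rho}
\psi(x)\le\min(x^2,K^2)\le2\psi(x),\qquad\psi(x)\le2\rho(x)\le x^2,\qquad\rho(x+y)\le\rho(x)+\tfrac12\psi(x)+y^2 .
\end{equation}
The last inequality follows from $\rho''\le1$ and $(\rho')^2\le\psi$.

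A \emph{state} consists of a matrix $X$ of rank at most $2r$ and weights $u_i,v_j\in\{1,\frac12,\frac14,\dots\}$. Its scaled estimate and scaled residual are
\[
Y_{ij}=u_iv_jX_{ij},\qquad h_{ij}=u_iv_j(X_{ij}-b_{ij}).
\]
Its \emph{potential} is the nonnegative number
\[
\Psi=\E\rho(h)+\beta V(Y)-\avg_i\log u_i-\avg_j\log v_j,\qquad V(Y)=\frac12\sum_l\log\Bigl(1+\frac{s_l(Y)^2}{\tau^2}\Bigr).
\]
Let $y_i$ be the $i$-th row of $Y$, written as a column vector. The \emph{leverage} and the \emph{load} of row $i$ are
\[
\ell_i=y_i^T(\tau^2n^2I+Y^TY)^{-1}y_i,\qquad g_i=n\Bigl(\frac1m\sum_{j:(i,j)\in\Omega}\psi(h_{ij})+\beta\ell_i\Bigr).
\]
Direct differentiation gives $\partial\Psi/\partial\log u_i=(g_i-1)/n$. If $U$ is the matrix of left singular vectors of $Y$, then
\begin{equation}\label{eq:lev}
\ell_i=\sum_l\frac{s_l(Y)^2}{\tau^2+s_l(Y)^2}\,U_{il}^2,\qquad\text{so that}\qquad\sum_i\ell_i\le2r .
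\end{equation}
The column leverages $\ell'_j$ and column loads $g'_j$ are defined in the same way.

We need one more operation. The singular value decomposition of a matrix $W$ gives a \emph{balanced factorization} $W_{ij}=a_i\cdot a'_j$ with $\avg_i|a_i|^2=\avg_j|a'_j|^2=\|W\|_*$. The \emph{damping factors} of $W$ are the smallest $w_i,w'_j\in\{1,2,4,\dots\}$ with $|a_i|^2\le Kw_i^2$ and $|a'_j|^2\le K(w'_j)^2$. The matrix with entries $W_{ij}/(w_iw'_j)$ is $K$-flat, and
\begin{equation}\label{eq:damp}
\avg_i\bigl[w_i^2\one_{w_i>1}\bigr]+\avg_j\bigl[(w'_j)^2\one_{w'_j>1}\bigr]\le8\|W\|_*/K .
\end{equation}

\begin{algorithm}[H]
\caption{\bf Completion by Rescaling}\label{alg:main}
\begin{enumerate}
\item Multiply the data by $\delta/\eta$. Set $X=0$, $v_j=1$ and $u_i=2^{-t}$, where $t\ge0$ is the least integer with $2^t\ge\max|b_{ij}|$.
\item Evaluate the following five moves from the current state.
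\begin{itemize}
\item \emph{Shrink rows:} halve every $u_i$ with $g_i>8$. \emph{Shrink columns:} likewise.
\item \emph{Grow rows:} double every $u_i<1$ with $g_i<1/8$. \emph{Grow columns:} likewise.
\item \emph{Refit:} for $(i,j)\in\Omega$, let $f_{ij}$ be $h_{ij}$ clipped to $[-K,K]$ if $g_i,g'_j\le8$, and let $f_{ij}=0$ otherwise. Put $B=Y-\widehat f$, and find $Y'$ of rank at most $2r$ with
\begin{equation}\label{eq:svd}
\|B-Y'\|\le2s_{2r+1}(B).
\end{equation}
Replace $X_{ij}$ by $Y'_{ij}/(u_iv_j)$. Then divide $u_i$ and $v_j$ by the damping factors of $Y'-Y$.
\end{itemize}
\item If some move lowers $\Psi$ by at least $\delta^6$, make it and repeat Step 2. Otherwise, return $(\eta/\delta)X$.
\end{enumerate}
\end{algorithm}

Let $R=\max|b_{ij}|$ in the original units. If a bound on the entries of $M$ is known, we may first truncate the data at that bound, so that the outliers do not affect $R$.

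\begin{thm}[Robust Partial Completion]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $\Omega$ be a $(c\sqrt\gamma,\,c\gamma^7/r)$-sampler, and let Assumption~\ref{ass:data} hold with $\varepsilon\le c\gamma^7/r$. Then Algorithm~\ref{alg:main} stops within $N=C\gamma^{-3}\log(2+R/\eta)$ rounds. Its output $X$ has rank at most $2r$, and there are sets $I,J\subseteq[n]$ of size at least $(1-\gamma)n$ such that
\[
\frac1{n^2}\sum_{(i,j)\in I\times J}(X_{ij}-M_{ij})^2\le C\eta^2,\qquad\max_{(i,j)\in I\times J}|X_{ij}-M_{ij}|\le C\gamma^{-7/2}\sqrt r\,\eta .
\]
A randomized implementation finds such an $X$, in factored form, with probability at least $0.99$ and in $O((mr+nr^2)\log n\cdot N\log N)$ operations.
\end{thm}

By Theorem~\ref{thm:samplers}, the hypothesis on $\Omega$ holds for every $(c\gamma^7/r)$-expander. It also holds, with probability $1-O(n^{-1/4})$, for a random pattern of degree at least $C\gamma^{-9}r\log2r$.

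\subsection{Analysis}
Lemmas~\ref{lem:loads}--\ref{lem:refit} concern the state in which the algorithm stops. The plan is as follows. Since no scaling move helps, a small set of rows carries little residual and little leverage. The error is flat outside such a set. Subtracting this flat part from $Y$ leaves, approximately, a matrix of rank at most $3r/2$, and the refit move finds that matrix. Since refitting does not help either, the residual must already be small.

We take $c=c_0^{14}$. Constants implied by $\lesssim$ and $O(\cdot)$ in the lemmas do not depend on $c_0$. For every $t>0$, the sampler property gives
\begin{equation}\label{eq:sampler}
\bigl|\E F^2-\|F\|_F^2\bigr|\le\delta\|F\|_F^2+\delta^2t^2\,\frac{|S|+|T|}n\qquad\text{if $F$ is $tK$-flat and supported on }S\times T.
\end{equation}
Define the scaled matrix, the scaled error and the scaled noise by
\[
\widetilde M_{ij}=u_iv_jM_{ij},\qquad Z=Y-\widetilde M,\qquad\nu_{ij}=u_iv_j(b_{ij}-M_{ij}).
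\]
Thus $Z=h+\nu$ on $\Omega$. Since the weights are at most one and $\varepsilon K^2\le\delta^2$,
\begin{equation}\label{eq:noise}
\E\min(\nu^2,K^2)\le\E[\nu^2\one_{\Omega\setminus\Omega_0}]+\varepsilon K^2\le2\delta^2 .
\end{equation}

\begin{lem}[Balanced Loads]\label{lem:loads}
We have $\avg_i[g_i\one_{g_i>8}]\le12\delta^6$, and at most $3\delta^6n$ rows have both $u_i<1$ and $g_i<1/8$. The same holds for columns.
\end{lem}

\begin{proof}
Let $A=\{i:g_i>8\}$. Multiply $u_i$ by $2^{-s}$ for $i\in A$, with $s$ running from $0$ to $1$. Each $\psi(h_{ij})$ with $i\in A$ keeps at least a quarter of its value. So does each $\ell_i$ with $i\in A$, because $Y^TY$ decreases. Hence the shrinking move lowers $\Psi$ by at least
\[
\frac{\log2}n\sum_{i\in A}\Bigl(\frac{g_i}4-1\Bigr)\ge\frac{\log2}{8n}\sum_{i\in A}g_i .
\]
In the same way, during the growing move the load of each affected row increases by a factor of at most four, and so stays below $1/2$. That move lowers $\Psi$ by at least $(\log2)/(2n)$ per affected row. Neither move gains $\delta^6$, which gives the two bounds.
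\end{proof}

In particular, $O(\delta^6n)$ rows have $g_i>8$, and $\E\psi(h)\le\avg_ig_i\le9$. Moreover,
\begin{equation}\label{eq:smallset}
\frac1n\sum_{i\in A}g_i\le\frac{8|A|}n+12\delta^6\qquad\text{for every }A\subseteq[n].
\end{equation}

\begin{lem}[Flat Part of the Error]\label{lem:flat}
There are sets $S,T\subseteq[n]$, each missing $O(\delta^6n)$ indices, such that $Z_0=Z\one_{S\times T}$ is $K$-flat and
\[
\|Z_0\|_F\lesssim1,\qquad\E[\psi(h)\one_{(S\times T)^c}]\lesssim\delta^6,\qquad\sum_{i\notin S}\ell_i+\sum_{j\notin T}\ell'_j\lesssim\delta^3r,\qquad\E(f-Z_0)^2\lesssim\delta^2 .
\]
\end{lem}

\begin{proof}
Over diagonal matrices $D,D'$ with diagonal entries in $(0,1]$, minimize
\[
\|DZD'\|_*-K\avg_i\log D_{ii}-K\avg_j\log D'_{jj}.
\]
A minimizer exists, because the objective tends to infinity when a diagonal entry tends to zero. Let $F=DZD'$ at a minimizer, with balanced factorization $F_{ij}=a_i\cdot a'_j$.

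Any factorization bounds the norm $\|\cdot\|_*$ by $\frac12(\avg_i|a_i|^2+\avg_j|a'_j|^2)$. Multiplying $D_{ii}$ by $t$ therefore increases the objective by at most $((t^2-1)|a_i|^2/2-K\log t)/n$. Letting $t\to1$ from below gives $|a_i|^2\le K$. If $D_{ii}<1$, we may also let $t\to1$ from above, and then $|a_i|^2=K$. The same holds for columns, so $F$ is $K$-flat.

On $\Omega$ we have $|F|\le\min(|Z|,K)\le\min(|h|,K)+\min(|\nu|,K)$. Thus $\E F^2\lesssim1$ by~\eqref{eq:rho} and~\eqref{eq:noise}, and $\|F\|_F\lesssim1$ by~\eqref{eq:sampler}. Since $\rank F\le3r$, we get $\avg_i|a_i|^2=\|F\|_*\lesssim\sqrt r$. The fraction of rows with $D_{ii}<1$ is therefore $O(\sqrt r/K)=O(\delta^6)$.

Let $S=\{i:D_{ii}=1,\ g_i\le8\}$, and define $T$ likewise. Then $Z_0=F\one_{S\times T}$ is $K$-flat, and $\|Z_0\|_F\lesssim1$. The second and third bounds follow from~\eqref{eq:smallset} and its analogue for columns. On $S\times T$, clipping does not change $Z$, so $|f-Z_0|\le\min(|\nu|,2K)$. Elsewhere, $(f-Z_0)^2=f^2\le2\psi(h)$. This gives the last bound.
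\end{proof}

The matrix $Y-Z_0$ agrees with $\widetilde M$ on $S\times T$ and with $Y$ elsewhere. The log-determinant term in $\Psi$ is there to make it close to a matrix of small rank.

\begin{lem}[Low-Rank Target]\label{lem:target}
There is a matrix $M'$ of rank at most $3r/2$ with $\|Y-Z_0-M'\|_F\lesssim\delta$.
\end{lem}

\begin{proof}
Write $Y=Y_1+Y_2$, where $Y_1$ consists of the singular components with $s_l(Y)>\tau$. Then $\|Y_2\|_F\le\sqrt{2r}\,\tau\lesssim\delta$.

Let $\Pi$ be the coordinate projection onto $S$. By~\eqref{eq:lev} and Lemma~\ref{lem:flat}, the quadratic form $|(I-\Pi)x|^2$ on the column space of $Y_1$ has trace at most $2\sum_{i\notin S}\ell_i\lesssim\delta^3r$. Hence $O(\delta r)$ of its eigenvalues exceed $\delta^2$, and this number is at most $r/4$ if $c_0$ is small. Let the columns of $U_0$ be orthonormal eigenvectors for the remaining eigenvalues, and set
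\[
P=\Pi+(I-\Pi)U_0(U_0^T\Pi U_0)^{-1}U_0^T\Pi .
\]
Then $P=P\Pi$, $\|P-\Pi\|_{\rm op}\le\delta/\sqrt{1-\delta^2}$ and $PU_0=U_0$. The last identity shows that $(I-P)Y_1$ has rank at most $r/4$. Construct $Q$ in the same way from $T$ and the row space of $Y_1$, and put
\[
M'=P\widetilde MQ^T+Y_1-PY_1Q^T=P\widetilde MQ^T+(I-P)Y_1+PY_1(I-Q)^T .
\]
Its rank is at most $r+r/4+r/4$. Since $PZQ^T=PZ_0Q^T$,
\[
Y-Z_0-M'=(Y_2-PY_2Q^T)+(PZ_0Q^T-Z_0).
\]
Both terms have Frobenius norm $O(\delta)$.
\end{proof}

\begin{lem}[Estimation of the Flat Part]\label{lem:estimate}
If $\rank W\le4r$ and $\|W\|_F=1$, then $|\langle\widehat f-Z_0,W\rangle|\lesssim\delta$.
\end{lem}

\begin{proof}
Let $w_i,w'_j$ be the damping factors of $W$. Since $\|W\|_*\le2\sqrt r$, the right side of~\eqref{eq:damp} is $O(\delta^6)$. Let $\omega_{ij}=\max(w_i,w'_j)$, let $L$ be the rectangle on which $\omega=1$, and put $W_0=W\one_L$. Then
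\[
\langle\widehat f-Z_0,W\rangle=\E[(f-Z_0)W_0]+\bigl(\E[Z_0W_0]-\langle Z_0,W_0\rangle\bigr)-\langle Z_0\one_{L^c},W\rangle+\E[fW\one_{L^c}].
\]
The matrix $W_0$ is $K$-flat, so $\E W_0^2\lesssim1$. The first term is therefore $O(\delta)$ by Lemma~\ref{lem:flat}. The second is $O(\delta)$ by~\eqref{eq:sampler} applied to $Z_0\pm W_0$.

By the definition of $f$, every row satisfies $(n/m)\sum_jf_{ij}^2\le16$, and so does every column. Together with~\eqref{eq:damp}, this gives
\begin{equation}\label{eq:heavy}
\E[f^2\omega^2\one_{L^c}]\lesssim\delta^6 .
\end{equation}
The matrix $Z_0\one_{L^c}=Z_0-Z_0\one_L$ is $2K$-flat. Hence
\[
\|Z_0\one_{L^c}\|_F^2\lesssim\E[Z_0^2\one_{L^c}]+\delta^2\lesssim\E(f-Z_0)^2+\E[f^2\one_{L^c}]+\delta^2\lesssim\delta^2,
\]
and the third term is $O(\delta)$.

For the fourth term, by~\eqref{eq:heavy} and Cauchy--Schwarz it suffices to prove $\E[W^2/\omega^2]\lesssim1$. For $t\in\{1,2,4,\dots\}$, let $W^{(t)}$ equal $W_{ij}/w_i$ on the rectangle $\{i:w_i\ge t\}\times\{j:w'_j=t\}$ and zero elsewhere. This matrix is $tK$-flat, and the rectangles partition the set of pairs with $w_i\ge w'_j$. Summing~\eqref{eq:sampler} over $t$ yields
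\[
\E\bigl[(W^2/\omega^2)\one_{w_i\ge w'_j}\bigr]\le2\|W\|_F^2+\delta^2\Bigl(\tfrac43\avg_iw_i^2+\avg_j(w'_j)^2\Bigr)\lesssim1 .
\]
The pairs with $w_i\le w'_j$ are treated symmetrically.
\end{proof}

\begin{lem}[Gain from Refitting]\label{lem:refit}
The refit move lowers $\Psi$ by at least $\frac12\E\psi(h)-O(\delta^2)$.
\end{lem}

\begin{proof}
Consider the norm $\|A\|_{(4r)}=(\sum_{l\le4r}s_l(A)^2)^{1/2}$. It is the maximum of $\langle A,W\rangle$ over the matrices $W$ in Lemma~\ref{lem:estimate}. Lemmas~\ref{lem:target} and~\ref{lem:estimate} give $\|B-M'\|_{(4r)}\lesssim\delta$. Let $k=2r+1-\rank M'$, so that $r/2<k\le4r$. By Weyl's inequality,
\[
s_{2r+1}(B)\le s_k(B-M')\lesssim\delta/\sqrt r .
\]
Since $\rank(Y'-M')\le4r$, it follows from~\eqref{eq:svd} that
\[
\|Y'-M'\|_F\le2\sqrt r\,\|Y'-B\|+\|B-M'\|_{(4r)}\lesssim\delta .
\]
Thus the step $W=Y'-Y$ satisfies $\|W+Z_0\|_F\lesssim\delta$. In particular, $\|W\|_F\lesssim1$ and $\|W\|_*\lesssim\sqrt r$. Let $w_i,w'_j$ be its damping factors. We examine the three parts of $\Psi$ in turn.

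The barrier increases by $\avg_i\log w_i+\avg_j\log w'_j$, which is $O(\delta^6)$ by~\eqref{eq:damp}.

Each summand of $V$ is a $(2\tau)^{-1}$-Lipschitz function of $s_l$. Also $\sum_l|s_l(Y')-s_l(Y)|\le\|W\|_*$ by Mirsky's inequality, and damping does not increase singular values. So $\beta V$ increases by at most $\beta\|W\|_*/(2\tau)\lesssim\delta^2$.

The new residual is
\[
h'_{ij}=\frac{(h-Z_0)_{ij}}{w_iw'_j}+\frac{(W+Z_0)_{ij}}{w_iw'_j}.
\]
The second summand is a $2K$-flat matrix of Frobenius norm $O(\delta)$. By~\eqref{eq:sampler}, its mean square on $\Omega$ is $O(\delta^2)$. Next, $h-Z_0$ equals $-\nu$ on $S\times T$ and $h$ elsewhere, so $\E\psi(h-Z_0)\lesssim\delta^2$. Therefore~\eqref{eq:rho} gives
\[
\E\rho(h')\le\E\rho(h-Z_0)+O(\delta^2).
\]
Finally, using~\eqref{eq:rho}, $|\rho'|\le K/2$ and $|Z_0|\le K$, we have on $\Omega$
\[
\rho(h)-\rho(h-Z_0)\ge\tfrac12\psi(h)-
\begin{cases}
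\nu^2/2&\text{on }(S\times T)\setminus\Omega_0,\\
K^2&\text{on }(S\times T)\cap\Omega_0,\\
\psi(h)/2&\text{outside }S\times T.
\end{cases}
\]
The subtracted function has mean $O(\delta^2)$ by~\eqref{eq:noise} and Lemma~\ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $|h|\le1$, so $\Psi\le\frac12+t\log2\lesssim\log(2+R/\eta)$. Every round but the last lowers $\Psi$ by at least $\delta^6$, and $\Psi\ge0$. This bounds the number of rounds.

In the final state, refitting gains less than $\delta^6$. So $\E\psi(h)\lesssim\delta^2$ by Lemma~\ref{lem:refit}. By~\eqref{eq:lev}, $\avg_ig_i\le\E\psi(h)+2r\beta\lesssim\delta^2$. Hence $O(\delta^2n)$ rows have $g_i\ge1/8$, and by Lemma~\ref{lem:loads}, $O(\delta^2n)$ rows have $u_i<1$. The same holds for columns. Put
\[
I=\{i\in S:u_i=1\},\qquad J=\{j\in T:v_j=1\}.
\]
Each set misses $O(c_0^2\gamma n)$ indices, which is at most $\gamma n$ if $c_0$ is small. On $I\times J$ we have $X-M=Z_0$. The entries of $Z_0$ are at most $K$ in absolute value, and
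\[
\|Z_0\|_F^2\lesssim\E Z_0^2+\delta^2\lesssim\E f^2+\delta^2\lesssim\E\psi(h)+\delta^2\lesssim\delta^2 .
\]
Multiplying by $\eta/\delta$ gives the two error bounds.

With $X$ in factored form, the residual, the loads, the damping factors and $\Psi$ can be computed in $O(mr+nr^2)$ operations. For~\eqref{eq:svd} we use randomized subspace iteration. With probability at least $0.99$, it returns a rank-$k$ approximation of $B$ with spectral error at most $2s_{k+1}(B)$, using $O(\log n)$ products of $B$ or $B^T$ with an $n\times k$ matrix~\cite[Theorem~1]{MM}. Here $k=2r$, and $B$ is the sum of a sparse and a low-rank matrix, so each product costs $O(mr+nr^2)$. In each round we try $O(\log N)$ independent refits. Every trial gives a valid state, and the argument above needs only one trial in the last round to satisfy~\eqref{eq:svd}. A union bound over the rounds completes the proof.
\end{proof}

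\subsubsection{Remarks}
The sets $I$ and $J$ depend on $M$, and the algorithm does not identify them. We have not optimized the powers of $\gamma$. The dependence on $r$, on the other hand, cannot be improved by any method.

\begin{prop}[Optimality in the Rank]\label{prop:lower}
Fix $\gamma<1/4$ and $r\ge3$, and let $r$ divide $n$. Consider estimators that must have a bounded entrywise error on $(1-\gamma)n$ rows and columns, for every $M$ satisfying Assumption~\ref{ass:data}. No finite bound independent of $M$ is possible in the following cases:
\begin{enumerate}
\item[(a)] $\Omega=[n]^2$ and $\varepsilon=1/r$;
\item[(b)] $\Omega$ is a certain $(r-1)^{-1}$-expander and $\varepsilon=0$;
\item[(c)] $\Omega$ is a random pattern of fixed degree $\Delta<(r-1)\log(r-1)$ and $\varepsilon=0$, with probability tending to one as $n\to\infty$.
\end{enumerate}
Moreover, for $\Omega=[n]^2$ and $\varepsilon=0$, the bound cannot be less than $\sqrt r\,\eta/2$.
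\end{prop}

\begin{proof}
Take $r$ disjoint classes that cover all of $[n]$, or all but $o(n)$ indices in case (c). Let $A_{ij}=1$ if $i$ and $j$ are in the same class, and $A_{ij}=0$ otherwise. Suppose that the data $b=0$ are consistent with both $M=0$ and $M=tA$. The four sets of good rows and columns have a common index $i$ with $A_{ii}=1$. So one of the two errors is at least $t/2$.

With equal classes, $A$ is supported on a $1/r$ fraction of the entries. This proves (a), with $t$ arbitrary, and the last assertion, with $t=\sqrt r\,\eta$. The complement of the support is an $(r-1)^{-1}$-expander, which proves (b).

For (c), the off-diagonal entries of $\Omega$ define a graph that can be coupled inside $G(n,2\Delta/n)$. For fixed $a<2k\log k$, the graph $G(n,a/n)$ is $(k+1)$-colorable with probability tending to one~\cite{AN}. Take the $r$ color classes, and remove the $o(n)$ indices $i$ with $(i,i)\in\Omega$. Then $A$ vanishes on $\Omega$.
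\end{proof}

\section{Robust Two-Stage Localization}\label{sec:snl}
\subsection{Arbitrary Configurations}
The squared distance matrix of $n$ points in $\R^d$ has rank at most $d+2$. Taking $I\cap J$ in Theorem~\ref{thm:main} gives the following result, in which the points may be clustered, degenerate or coincident.

\begin{cor}[Recovery of Most Distances]\label{cor:snl}
Let $G$ be a $(c\gamma^7/d)$-expander, or let $G=G(n,\Delta/n)$ with $\Delta\ge C\gamma^{-9}d\log2d$. In the second case, the following holds with probability $1-O(n^{-1/4})$. For every configuration in $\R^d$, and all squared distance data on $G$ satisfying Assumption~\ref{ass:data} with $\varepsilon\le c\gamma^7/d$, Algorithm~\ref{alg:main} estimates all squared distances among some $(1-2\gamma)n$ sensors to within $C\gamma^{-7/2}\sqrt d\,\eta$.
\end{cor}

\subsection{Configurations in General Position}
To recover every sensor, we must exclude degenerate positions and limit the number of outliers at each sensor.

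\begin{ass}\label{ass:gp}
The graph $G$ is a $\Delta$-regular $\lambda$-expander. The configuration has diameter at most one. For a known $\sigma\in(0,1]$ and all distinct $i_0,\dots,i_d$, the $d\times d$ matrix with rows $p_{i_k}-p_{i_0}$ has least singular value at least $\sigma$. At each sensor, all but at most $\varepsilon\Delta$ of the data $b_{ij}$ equal $|p_i-p_j|^2$.
\end{ass}

Every configuration in general position has some $\sigma>0$. This number will affect only the running time, and only through $\log(1/\sigma)$.

To \emph{laterate} from points $q_0,\dots,q_d$ and numbers $b_0,\dots,b_d$ means to solve the linear system
\[
|y-q_k|^2-|y-q_0|^2=b_k-b_0,\qquad k=1,\dots,d,
\]
for $y\in\R^d$, taking $y=0$ if the system is singular. Given a target accuracy $\kappa\in(0,1)$, put
\[
\Lambda=8d/\sigma,\qquad k_*=\lceil\log_2n\rceil,\qquad t_0=\kappa\Lambda^{-2-k_*},\qquad\gamma=\frac1{200(d+1)} .
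\]

\begin{algorithm}[H]
\caption{\bf Two-Stage Robust Localization}\label{alg:snl}
\smallskip
{\bf Stage 1: Placing Most Sensors}
\begin{enumerate}
\item Truncate the data to $[0,1]$. Run Algorithm~\ref{alg:main} with $r=d+2$, and with $\eta$ chosen so that the entrywise bound in Theorem~\ref{thm:main} equals $t_0$.
\item Choose distinct anchors $i_0,\dots,i_d$ uniformly at random. Form the symmetric matrix $\Gamma$ with $\Gamma_{kl}=\frac12(X_{i_0i_k}+X_{i_0i_l}-X_{i_ki_l})$ for $1\le k\le l\le d$. Let $q_0=0$, and let $q_1,\dots,q_d$ be the rows of $\Gamma^{1/2}$. Report failure if $\Gamma$ is not positive definite.
\item For each $j$, laterate from $q_0,\dots,q_d$ and $X_{i_0j},\dots,X_{i_dj}$ to obtain $\hat p_j$.
\end{enumerate}
{\bf Stage 2: Correcting the Rest}
\begin{enumerate}
\setcounter{enumi}{3}
\item Among the neighbors of each sensor, fix $\lfloor\Delta/(d+1)\rfloor$ disjoint groups of size $d+1$.
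\item Repeat $k_*$ times, for all $j$ in parallel: laterate from the current positions of each group and the data $b_{ij}$, and replace $\hat p_j$ by the coordinatewise median of the results.
\end{enumerate}
\end{algorithm}

\begin{thm}[Recovery of All Sensors]\label{thm:snl}
Suppose that Assumption~\ref{ass:gp} holds with $\lambda,\varepsilon\le c/d^8$. With probability at least $0.98$, there is an isometry $\mathcal T$ of $\R^d$ such that the output of Algorithm~\ref{alg:snl} satisfies $|\hat p_j-\mathcal Tp_j|\le\kappa$ for all $j$. The algorithm takes $O(d^Cm\log n\cdot L\log L)$ operations, where $L=\log(1/t_0)=O(\log n\log(2d/\sigma)+\log(1/\kappa))$.
\end{thm}

The running time follows from Theorem~\ref{thm:main}, and the accuracy from Lemmas~\ref{lem:stage1} and~\ref{lem:stage2}. Both lemmas use the following estimate.

\begin{lem}[Lateration]\label{lem:lat}
Let $j_0,\dots,j_d$ be distinct, and let $t\le1/\Lambda$. Suppose that $|q_k-p_{j_k}|\le t$ and $\bigl|b_k-|p_j-p_{j_k}|^2\bigr|\le t$ for all $k$. Then lateration returns $y$ with $|y-p_j|\le\Lambda t/\sqrt d$.
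\end{lem}

\begin{proof}
The matrix of the system has rows $-2(q_k-q_0)$. Its least singular value is at least $2(\sigma-2t\sqrt d)\ge\sigma$. Since the diameter is at most one, $\bigl||p_j-q_k|^2-b_k\bigr|\le4t$. So $p_j$ satisfies each equation to within $8t$, and $|y-p_j|\le8t\sqrt d/\sigma$.
\end{proof}

\begin{lem}[Accuracy after Stage 1]\label{lem:stage1}
With probability at least $0.98$, there is an isometry $\mathcal T$ such that $|\hat p_j-\mathcal Tp_j|\le\Lambda^2t_0$ for all but $2\gamma n$ sensors.
\end{lem}

\begin{proof}
Since $\gamma^7/(d+2)\gtrsim d^{-8}$, Theorem~\ref{thm:main} applies. Step 1 succeeds with probability at least $0.99$. All anchors then lie in $I\cap J$ with probability at least $1-2\gamma(d+1)=0.99$. Assume that both events occur.

Let $\Gamma_0$ be the Gram matrix of the vectors $p_{i_k}-p_{i_0}$. By the polar decomposition, an isometry $\mathcal T$ takes $p_{i_0}$ to $0$ and the other anchors to the rows of $\Gamma_0^{1/2}$. We have $\Gamma_0\succeq\sigma^2I$ and $\|\Gamma-\Gamma_0\|_{\rm op}\le\frac32dt_0<\sigma^2$. Hence $\Gamma$ is positive definite, and the standard perturbation bound for square roots gives
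\[
\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma_0\|_{\rm op}/\sigma\le\Lambda t_0 .
\]
Now apply Lemma~\ref{lem:lat} with $t=\Lambda t_0$ to each $j\in J$.
\end{proof}

\begin{lem}[Accuracy during Stage 2]\label{lem:stage2}
Suppose that the conclusion of Lemma~\ref{lem:stage1} holds. After $k\le k_*$ repetitions of Step 5, $|\hat p_j-\mathcal Tp_j|\le\Lambda^{2+k}t_0$ for all but $2^{1-k}\gamma n$ sensors.
\end{lem}

\begin{proof}
We use induction on $k$. Let $A$ be the exceptional set after $k<k_*$ repetitions, and put $a=1/(16(d+1))$. Then $|A|\le an$ and $\varepsilon\le2a$. The least eigenvalue of $G$ is at most $-1$, so $\Delta\ge1/\lambda\ge d+1$. Each sensor therefore has at least $8a\Delta$ groups.

Suppose that $j$ has fewer than $2a\Delta$ neighbors in $A$. Then more than half of its groups involve neither an outlier nor a member of $A$. By Lemma~\ref{lem:lat}, these groups give points within $\Lambda^{3+k}t_0/\sqrt d$ of $\mathcal Tp_j$. Each coordinate of the median is then equally accurate, so the new error at $j$ is at most $\Lambda^{3+k}t_0$.

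Let $x_j$ be the fraction of the neighbors of $j$ that lie in $A$. By~\eqref{eq:mixing}, $\sum_j(x_j-|A|/n)^2\le\lambda^2|A|$. Hence at most $\lambda^2|A|/a^2\le|A|/2$ sensors have $x_j\ge2a$.
\end{proof}

For $k=k_*$ the exceptional set is empty and the error is at most $\kappa$. This proves Theorem~\ref{thm:snl}.

\section{Phase Retrieval and Complex-Valued Distances}\label{sec:pr}
Algorithm~\ref{alg:main} makes no use of positive semidefiniteness. It therefore applies to both kinds of measurements considered in~\cite{NYCS}.

For phase retrieval, associate with a graph $G$ the ensemble
\[
\Phi_G=\{e_j+\mathrm i^te_k:\ jk\text{ an edge of }G,\ j<k,\ t=0,1,2,3\}.
\]
For fixed $\gamma$, the graph in the next statement can have bounded degree. Then $\Phi_G$ consists of $O(n)$ vectors with two nonzero entries each.

\begin{cor}[Robust Partial Phase Retrieval]
Let $G$ be a $(c\gamma^7)$-expander, and let $x\in\C^n$ be arbitrary. Suppose that at most a $c\gamma^7$ fraction of the intensities $|\langle x,\phi\rangle|^2$, $\phi\in\Phi_G$, are corrupted, and that the others have root-mean-square error at most $\eta$. Two runs of Algorithm~\ref{alg:main} give a matrix $H$ with $|H_{jk}-x_j\bar x_k|\le C\gamma^{-7/2}\eta$ for all $j,k$ in a set of at least $(1-4\gamma)n$ indices.
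\end{cor}

\begin{proof}
The identity $x_j\bar x_k=\frac14\sum_t\mathrm i^t|x_j+\mathrm i^tx_k|^2$ gives data for $xx^*$ on the edges of $G$. The fraction of outliers grows by a factor of at most four, and the noise bound is preserved. The real and imaginary parts of $xx^*$ have rank at most two. Apply Theorem~\ref{thm:main} to each, and intersect the four index sets.
\end{proof}

The complex-valued problem of~\cite{NYCS} is based on the distance $\sum_{l=1}^d(z_l-z'_l)^2$ of Gortler and Thurston~\cite{GT}. For $n$ points in $\C^d$, the matrix of these distances has complex rank at most $d+2$. Its real and imaginary parts have rank at most $2d+4$. Applying Theorem~\ref{thm:main} to each shows that Corollary~\ref{cor:snl} also holds for complex configurations, with $4\gamma$ in place of $2\gamma$.

\section{Conclusion}\label{sec:conclusion}
We have shown that most rows and columns of any low-rank matrix can be recovered efficiently from a sparse random or expanding sample, in the presence of noise and a $c/r$ fraction of outliers. For sensors in general position on a sufficiently good regular expander, with exact data apart from a few outliers at each sensor, a second stage recovers all positions. Our results are theoretical: the constants are not tuned, and we have not analyzed rounding errors. It remains open to find the right dependence on $\gamma$, and to decide whether $c/d^8$ in Theorem~\ref{thm:snl} can be replaced by $c/d$.

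\end{document}
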